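# Honest and adaptive confidence bands for nonparametric instrumental regression with errors in variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adusumilli and Otsu (2018) derived convergence rates for nonparametric instrumental regression with a mismeasured regressor. Their rates depend on the unknown smoothness of the structural function. We ask how much accuracy can be guaranteed from the data when only a minimal smoothness is assumed. For periodic structural functions, and under two-sided regularity conditions on the instrumental operator with known constants, we find the smallest possible order of the width of an honest uniform confidence band. The bounds match, apart from one boundary value of the smoothness, for mildly and severely ill-posed models with ordinary smooth or supersmooth errors. Without measurement error no honest band adapts to smoothness. With sufficiently smooth errors adaptation becomes possible, without self-similarity or shape restrictions, and we determine its exact range. In a mildly ill-posed model with normal errors, it is possible over any prescribed compact range of smoothness. We also treat, separately, an unknown degree of mild ill-posedness and, given two measurements and further conditions, an unknown symmetric error law.

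## 1. Introduction

We study inference on the function $m$ in the model

$$
Y=m(X^*)+U,\quad E[U|W]=0,\qquad X=X^*+\epsilon,\quad \epsilon\perp\!\!\!\perp(X^*,W), \tag{1}
$$

from a random sample of $(Y,X,W)$ of size $n$. The regressor $X^*$ is endogenous and latent, $W$ is an instrument, and the measurement error $\epsilon$ may be correlated with $Y$.

Adusumilli and Otsu (2018, hereafter AO) proposed a deconvolution series estimator for this model and bounded its $L_2$ error. If $m$ has smoothness $s_1$, the model is ill-posed of degree $s$, and $\epsilon$ is ordinary smooth of order $\alpha$, their rate is $n^{-s_1/(2s+2s_1+2\alpha+1)}$. For normal errors it is $(\log n)^{-s_1/2}$. They give no lower bounds and leave adaptation to $s_1$ open. A logarithmic rate with an unknown exponent says little about the error in a given application, so one would like an error bound that can be computed from the data.

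The literature suggests that such a bound cannot be sharp. In standard models, a confidence band that is honest (covers uniformly) over functions of smoothness $s_0$ cannot shrink faster at smoother functions (Low, 1997; Genovese and Wasserman, 2008). Adaptive bands therefore rely on shape restrictions (Dümbgen, 2003) or exclude some functions, typically through self-similarity (Giné and Nickl, 2010; Hoffmann and Nickl, 2011; Bull, 2012). For instrumental regression without measurement error, bands were developed by Horowitz and Lee (2012), Chen and Christensen (2018) and Babii (2020), and the adaptive bands of Chen, Christensen and Kankanala (2021) require self-similarity. Kato and Sasaki (2019) construct bands for an exogenous mismeasured regressor. Zhu et al. (2022) give a kernel estimator for an endogenous one.

We show that the impossibility result can fail when an instrument and measurement error are both present. We take $m$ periodic, and assume that the instrumental operator smooths by a given order, no more and no less, and is approximately local in frequency (Assumption 2). The constants in these conditions are treated as known. Among all bands honest over Hölder smoothness $s_0$, the smallest attainable width over smoothness $s_1\ge s_0$ then has the following order. For ordinary smooth errors we exclude $s_1=\alpha$.

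| | Ordinary smooth, order $\alpha$ | Supersmooth, order $\sigma$ |
|---|---|---|
| Mildly ill-posed, degree $s$ | $\left(\frac{\log n}{n}\right)^{\frac{s_0}{2s+2s_0+1}}+\left(\frac{\log n}{n}\right)^{\frac{s_1}{2s+2\alpha+1}}$ | $(\log n)^{-s_1/\sigma}$ |
| Severely ill-posed, order $\gamma$ | $(\log n)^{-s_0/\gamma}$ | $(\log n)^{-s_0/\gamma}+(\log n)^{-s_1/\sigma}$ |

One band attains these widths for all $s_1$ in a prescribed bounded interval. Whenever the term involving $s_1$ dominates, the band is of the same order as if $s_1$ were known. The reason is that the reduced form $E[Y|W]$ does not involve $X$. It reveals the size of the high-frequency components of $m$ at frequencies where measurement error prevents their estimation.

The two-term form of the answer, and the use of a held-out sample to assess the loss, go back to the $L_2$ confidence balls of Robins and van der Vaart (2006). Judging a candidate by its reduced-form residuals is the idea of Anderson and Rubin (1949). One of our lower bounds perturbs the operator while fixing the reduced form, as in Efromovich and Koltchinskii (2001) and Hoffmann and Reiss (2008).

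Section 2 constructs the band. Section 3 contains the upper and lower bounds for a known error law, and Section 4 treats an unknown one. Section 5 concludes. Proofs are in Appendix A, and Appendix B verifies the operator conditions for nonlinear first stages.

**Notation.** Functions of $x$ and $w$ are real and $2\pi$-periodic. Their integrals, densities and norms refer to the uniform probability measure on a period. Let $\mathcal T_J$ be the trigonometric polynomials of degree at most $J$, with orthogonal projection $P_J$. The $L_2$ operator norm is $\|\cdot\|$. Frequency cutoffs, and the constants $\kappa$ and $\lambda$, lie in $\{1,2,4,\dots\}$, and sums over $J$ run over this set.

Let $S_J$ be the de la Vallée Poussin operator, with Fourier multiplier $\min\{1,2(1-|k|/J)_+\}$. It satisfies $\|S_Jh\|_\infty\le3\|h\|_\infty$. Put $\Delta_1=S_1$ and $\Delta_J=S_J-S_{J/2}$ for $J\ge2$. The latter involves only the frequencies $J/4<|k|<J$. The Hölder–Zygmund norm is $\|h\|_{(t)}=\sup_JJ^t\|\Delta_Jh\|_\infty$.

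## 2. Estimator and confidence band

### 2.1. Setup

Let $m$ be periodic and $W\in[0,2\pi)$. The variables $X^*$ and $\epsilon$ are real and may have unbounded support. Let $f$ be the density of $(X^*\bmod2\pi,W)$, and define

$$
(Ah)(w)=\int h(x)f(x,w)\,dx,\qquad (Kg)(x)=E[g(x+\epsilon)].
$$

The operator $K$ has Fourier multiplier $\varphi(k)$, where $\varphi=f_\epsilon^{\rm ft}$ is the characteristic function of $\epsilon$.

AO work in $L_2(\mathbb R)$, and our conditions are not nested with theirs. On the line, $A$ is Hilbert–Schmidt, so the measure of ill-posedness of any $D$-dimensional sieve is at least $\sqrt D/\|f_{X^*W}\|_2$. It therefore depends on the spatial truncation as well as on the frequency. Periodicity removes this tail effect.

Ill-posedness and measurement error are described by two weights:

$$
\rho(k)=\begin{cases}(1+k^2)^{s/2}&\text{(mildly ill-posed)}\\ \exp(d_0|k|^\gamma)&\text{(severely ill-posed)},\end{cases}
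\qquad
\zeta(k)=\begin{cases}(1+|k|)^{\alpha}&\text{(ordinary smooth)}\\ \exp(d_1|k|^\sigma)&\text{(supersmooth)}.\end{cases}
$$

Here $s>1$, $\alpha\ge0$ and $d_0,d_1,\gamma,\sigma>0$. Throughout, we assume for positive constants $C_1,C_2,c_2$ that

$$
C_1/\zeta(t)\le|\varphi(t)|\le C_2/\zeta(c_2t)\qquad\text{for all }t\in\mathbb R. \tag{2}
$$

The case $\alpha=0$ includes a correctly measured regressor. Let $\Lambda$ have Fourier multiplier $\rho(k)$, and put $T=\Lambda A$ and $q=Tm$. Thus $q$ is a rescaled version of the reduced form $E[Y|W=\cdot]f_W$.

Fix a minimal smoothness $s_0>0$ and a maximal smoothness $\bar s\ge s_0$. With $\delta_n=\sqrt{\log n/n}$ and $\eta(J)=\rho(J)\sqrt J\,\delta_n$, define

$$
J_0=\max\{J:\eta(J)\le J^{-s_0}\},\qquad J_1=\max\{J:\eta(J)\zeta(J)\le1\},\qquad w_n(s_0,s_1)=J_0^{-s_0}+J_1^{-s_1}. \tag{3}
$$

We will use the reduced form up to frequency $J_0$, and the estimated operator only below $J_1$.

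### 2.2. Estimator

For a subsample $I$ and trigonometric polynomials $g$ and $y$, define $\hat q_I$ and $\hat B_Ig$ by

$$
\langle\hat q_I,y\rangle=\frac1{|I|}\sum_{i\in I}Y_i(\Lambda y)(W_i),\qquad
\langle\hat B_Ig,y\rangle=\frac1{|I|}\sum_{i\in I}g(X_i)(\Lambda y)(W_i).
$$

These are unbiased for $\langle q,y\rangle$ and $\langle TKg,y\rangle$. Only finitely many Fourier coefficients of $\hat q_I$ and $\hat B_Ig$ will be used.

We estimate an approximate solution $g$ of $E[Y-g(X)|W]=0$ and then apply $K$. The function $g$ plays the role of the bridge function of Miao, Geng and Tchetgen Tchetgen (2018). With $\kappa$ from Assumption 2 below and a large constant $\lambda$, set

$$
L=\min(J_0,J_1)/\lambda,\qquad J_n=L/\kappa^2,\qquad N=\lceil(\bar s+1)\log_2L\rceil .
$$

Take disjoint subsamples $I_0,I_*,I_1,\dots,I_N$ with

$$
|I_0|=|I_*|=\lfloor n/4\rfloor,\qquad |I_b|=\left\lfloor \frac n{12}\left(2^{b-N}+\frac1N\right)\right\rfloor\quad(1\le b\le N).
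$$

At least a quarter of the sample remains. It is reserved for Sections 3.3 and 4.

Let $H:\mathcal T_{\kappa J_n}\to\mathcal T_L$ be the restriction of $P_L\hat B_{I_0}$, and let $H^+$ be its Moore–Penrose inverse. Starting from $g_0=0$, compute

$$
g_b=g_{b-1}+H^+\big(S_{J_n}\hat q_{I_b}-P_L\hat B_{I_b}g_{b-1}\big),\qquad b=1,\dots,N. \tag{4}
$$

The estimators are $\hat g=g_N$ and $\hat m=K\hat g$. Using new observations at each step, as in the golfing scheme of Gross (2011), makes the stochastic error a martingale sum. This avoids the loss of a factor $\sqrt L$ in passing from the $L_2$ norm to the supremum norm.

### 2.3. Confidence band

The band is $\hat{\mathcal C}=\{h:\|h-\hat m\|_\infty\le\hat R\}$, where, for a constant $C_*$,

$$
\begin{aligned}
\hat R=C_*\Big\{&\sum_{J\le J_n}\|\Delta_J(\hat q_{I_*}-\hat B_{I_*}\hat g)\|_\infty+\sum_{J_n<J\le J_0}\|\Delta_J\hat q_{I_*}\|_\infty\\
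&+J_n^{-\bar s}\|\hat m\|_{(\bar s)}+\eta(L)\|\hat g\|_2+J_0^{-s_0}\Big\}.
\end{aligned} \tag{5}
$$

The first sum checks the fit at the estimated frequencies. The second uses only $(Y,W)$ and measures the bias from the omitted frequencies up to $J_0$. The minimal smoothness is invoked only beyond $J_0$. Nothing in the construction depends on $s_1$.

## 3. Asymptotic theory: Case of known $f_\epsilon$

Fix constants $C_0\ge1$ and $\kappa$, and an error law satisfying (2).

**Assumption 1.** (i) $\|m\|_{(s_1)}\le C_0$. (ii) $f\le C_0$ and $E[\exp(|Y|/C_0)\,|\,W]\le2$.

**Assumption 2.** The operator $T=\Lambda A$ has the following properties.

(i) $\|Th\|_{(t)}\le C_0\|h\|_{(t)}$ for all $t\in[s_0,\bar s]$.

(ii) $\|h\|_\infty\le C_0\sum_J\|\Delta_JTh\|_\infty$ whenever $\|h\|_{(s_0)}<\infty$.

(iii) $T$ is a bijection of $L_2$. For $R\in\{T,T^{-1}\}$ and all $J$, $\|R\|\le C_0$ and $\|(I-P_{\kappa J})RP_J\|\le C_0J^{-\bar s-1/2}$.

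For $s_1\in[s_0,\bar s]$, let $\mathcal P(s_1)$ be the set of laws that satisfy (1) and Assumptions 1 and 2. These sets decrease in $s_1$.

Assumption 2(i) is the Hölder version of AO's condition that $A$ raises smoothness by $s$. Part (ii) is a supremum-norm version of their bound on the measure of ill-posedness. Part (iii) is an analogue of their Assumption 2(iii), and allows frequencies to be stretched by a factor $\kappa$. It is used only to bound the width of the band. Appendix B shows that Assumption 2 holds, for example, if $X^*=\mu(W)+V$ with an unknown smooth increasing $\mu$ that respects the period and a gamma or Laplace disturbance $V$.

**Theorem 1.** There are constants $\lambda$ and $C_*$, depending only on $\rho,\zeta,s_0,\bar s,\kappa,C_0,C_1$, for which the following hold.

(a) $\inf_{P\in\mathcal P(s_0)}P(m\in\hat{\mathcal C})\to1$.

(b) For each $s_1\in[s_0,\bar s]$, with $s_1\ne\alpha$ in the ordinary smooth case, there is $C<\infty$ such that

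$$
\inf_{P\in\mathcal P(s_1)}P\big(\hat R\le Cw_n(s_0,s_1)\big)\to1 .
$$

No other method gives a smaller order. Let $|\mathcal C|$ denote the diameter of a set $\mathcal C$ in the supremum norm.

**Theorem 2.** Suppose $C_0$ exceeds a constant depending only on $\rho$. Let $s_1\in[s_0,\bar s]$ and $\beta\in(0,1/2)$. There is $c>0$ such that every sequence of confidence sets with $\liminf_n\inf_{\mathcal P(s_0)}P(m\in\mathcal C_n)\ge1-\beta$ satisfies

$$
\liminf_{n}\sup_{P\in\mathcal P(s_1)}P\big(|\mathcal C_n|\ge c\,w_n(s_0,s_1)\big)\ge1-2\beta .
$$

Moreover, every sequence of estimators $\check m$ satisfies

$$
\liminf_n\sup_{P\in\mathcal P(s_1)}P\big(\|\check m-m\|_\infty\ge c\,w_n(s_1,s_1)\big)\ge1/2 .
$$

The laws used in the proof have $\epsilon$ independent of $(Y,X^*,W)$, so that extra restriction does not help. They do use the fact that the support of $X^*$ is unrestricted.

In Sections 3.1 and 3.2 we assume the conditions of both theorems. Theorem 1 with $s_0$ replaced by $s_1$, together with Theorem 2, shows that $w_n(s_1,s_1)$ is the minimax supremum-norm rate over $\mathcal P(s_1)$. We say that *adaptation to $s_1>s_0$ is possible* if some band that is honest over $\mathcal P(s_0)$ has width $O_p(w_n(s_1,s_1))$ uniformly over $\mathcal P(s_1)$. By the two theorems, this holds exactly when $w_n(s_0,s_1)=O(w_n(s_1,s_1))$.

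### 3.1. Ordinary smooth case

In the mildly ill-posed case, $J_0\asymp(n/\log n)^{1/(2s+2s_0+1)}$ and $J_1\asymp(n/\log n)^{1/(2s+2\alpha+1)}$. The benchmark rate is

$$
w_n(s_1,s_1)\asymp(\log n/n)^{s_1/(2s+2\max\{s_1,\alpha\}+1)} .
$$

In our setting, therefore, the sum $s_1+\alpha$ in AO's exponent can be replaced by a maximum, even in the supremum norm. Comparing exponents, adaptation to $s_1$ is possible if and only if

$$
s_1\le s_0\,\frac{2s+2\alpha+1}{2s+2s_0+1}.
$$

This range is nontrivial exactly when $\alpha>s_0$. For $\alpha=0$ we recover the classical impossibility result.

In the severely ill-posed case, $J_0\asymp J_1\asymp(\log n)^{1/\gamma}$. The optimal width is $(\log n)^{-s_0/\gamma}$, and adaptation is impossible.

### 3.2. Supersmooth case

In the mildly ill-posed case, $J_0$ grows polynomially while $J_1\asymp(\log n)^{1/\sigma}$. Hence

$$
w_n(s_0,s_1)\asymp(\log n)^{-s_1/\sigma}.
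$$

This is the rate in AO's equation (17). In our setting it cannot be improved, but a single honest band attains it for every $s_1\in[s_0,\bar s]$, however small $s_0$ and however large $\bar s$.

In the severely ill-posed case, $J_0\asymp(\log n)^{1/\gamma}$ and $J_1\asymp(\log n)^{1/\max\{\gamma,\sigma\}}$. Adaptation to $s_1$ is possible if and only if $s_1\le s_0\sigma/\gamma$.

AO observe that ill-posedness and measurement error slow their estimator in much the same way. For inference the two have opposite effects: measurement error widens the range of adaptation, and ill-posedness narrows it.

### 3.3. Unknown degree of ill-posedness

In the mildly ill-posed case $s$ need not be known. Suppose $s\in[s_-,s_+]\subset(1,\infty)$, and write $\mathcal P_s(s_1)$ for the corresponding class.

Take $J_*\asymp n^{1/(4s_++4\alpha+4)}$ for ordinary smooth errors, and $J_*\asymp(\log n)^{1/(2\sigma)}$ for supersmooth errors. Let $I$ be the reserved subsample. The operator $\hat A=\Lambda^{-1}\hat B_IK^{-1}$ does not depend on $s$. Let $\hat\tau$ be the smallest singular value of $P_{\kappa J_*}\hat A$ on $\mathcal T_{J_*}$. Chen, Christensen and Kankanala (2021) use a similar statistic to measure instrument strength. Let $\hat s$ be the point of $[s_-,s_+]$ nearest to $-\log\hat\tau/\log J_*$.

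Construct the band with $\hat s$ in place of $s$. For supersmooth errors, take $J_0\asymp(\log n)^{\bar s/(\sigma s_0)}$ in this construction.

**Theorem 3.** For suitable $\lambda$ and $C_*$ not depending on $s$, this band satisfies conclusions (a) and (b) of Theorem 1 over $\mathcal P_s(s_0)$ and $\mathcal P_s(s_1)$, uniformly in $s\in[s_-,s_+]$. Here $w_n$ is given by (3) at the true $s$.

## 4. Asymptotic theory: Case of unknown $f_\epsilon$

We now suppose that $\zeta$ and the constants in (2) are known, but the error law is not.

**Assumption 3.** Two measurements $X^{(j)}=X^*+\epsilon_j$, $j=1,2$, are observed. The errors are i.i.d., symmetric, jointly independent of $(X^*,W)$, and satisfy (2). In the ordinary smooth case $\alpha>1/2$, and if the model is also mildly ill-posed, $s>\alpha-1/2$.

The last condition is AO's Assumption 4. The function $\hat g$ does not use the error law, and we compute it with $X=X^{(1)}$. It remains to estimate $K\hat g$.

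Following Delaigle, Hall and Meister (2008), we use $\varphi(k)^2=E[\cos kD]$, where $D=X^{(1)}-X^{(2)}$. We reduce the bias of the square root by a sample-split Taylor expansion, as in Koltchinskii and Li (2023). Divide the reserved subsample into $p+1$ parts of equal size. Let $\hat\psi^{(i)}_k$ be the mean of $\cos kD$ over part $i=0,\dots,p$, and set

$$
\hat\varphi(k)=|\hat\psi_k^{(0)}|^{1/2}\sum_{j=0}^p\binom{1/2}{j}\prod_{i=1}^j\left(\frac{\hat\psi_k^{(i)}}{\hat\psi_k^{(0)}}-1\right),
$$

with $\hat\varphi(k)=0$ if $\hat\psi_k^{(0)}=0$. Let $\tilde m$ have Fourier coefficients $\hat\varphi(k)\hat g_k$. Center the band at $\tilde m$. In (5), replace $\hat m$ by $\tilde m$ and add $\zeta(L)\delta_n\|\hat g\|_2$ inside the braces.

**Theorem 4.** Under Assumption 3, for suitable constants $\lambda,p,C_*$, this band satisfies conclusions (a) and (b) of Theorem 1, uniformly over the error laws. Theorem 2 remains valid with two measurements for any error law such that, for some $C,c>0$ and all $k\in\mathbb Z$,

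$$
E\big|E[e^{\mathrm ik\epsilon_1}|D]\big|^2\le C/\zeta(ck)^2. \tag{6}
$$

Normal and Laplace errors satisfy (6).

## 5. Conclusion

Measurement error slows the estimation of an instrumental regression function but leaves the reduced form intact. Under Assumptions 1 and 2, this gap determines the order of the narrowest honest band, and it can permit adaptation over entire Hölder balls. Our results concern orders of magnitude, and the band is conservative. We have not treated nonperiodic structural functions, the width at the boundary $s_1=\alpha$, or an unknown error law with $\alpha\ge s+1/2$.

## Appendix A. Mathematical Appendix

The constants $c,C$ may change from line to line and do not depend on $n$ or on the law in the class considered. We take $n$ large. "W.p.a.1" means with probability tending to one uniformly over that class.

### A.1. Preliminaries

We use three standard facts.

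**(F1)** If $h\in\mathcal T_J$, then $\|h\|_\infty\le\sqrt{2J+1}\|h\|_2$. Also $\|h\|_\infty$ is at most twice the maximum of $|h|$ over $8J$ equispaced points, since $\|h'\|_\infty\le J\|h\|_\infty$. For any $h$, each of $P_Jh(x)$ and $\Delta_Jh(x)$ is the inner product of $h$ with an element of $\mathcal T_J$ of norm at most $\sqrt{2J+1}$.

**(F2)** The unit sphere of $\mathcal T_J$ has a $1/4$-net with at most $9^{2J+1}$ points. The norm of a linear or bilinear form is at most twice its maximum over such nets.

**(F3)** Suppose $|\psi^{(j)}(t)|\le C(1+|t|)^{a-j}$ for $j=0,1,2$ and $t\in\mathbb R$. Then the operator $\Psi$ with multiplier $\psi(k)$ satisfies $\|\Psi\Delta_Jh\|_\infty\le C'J^a\|\Delta_Jh\|_\infty$, uniformly for bounded $a$. This follows by multiplying $\psi$ by a smooth cutoff at scale $J$ and applying Poisson summation.

**Lemma 1.** Let $y_1,y_2,g$ be fixed trigonometric polynomials of degree at most $n^{1/3}$. Put

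$$
Z=\langle\hat q_I-q,y_1\rangle-\langle(\hat B_I-TK)g,y_2\rangle ,
$$

and let $\Sigma\ge\|\Lambda y_1\|_2+\|\Lambda y_2\|_2\|g\|_2$. Under Assumption 1(ii),

$$
Ee^{\theta Z}\le\exp(C\theta^2\Sigma^2/|I|)\qquad\text{for }|\theta|\le c|I|/(\Sigma n^{1/3}), \tag{7}
$$

$$
P\big(|Z|>C\Sigma\sqrt{x/|I|}\big)\le2e^{-x}\qquad\text{for }0<x\le c|I|n^{-2/3}. \tag{8}
$$

*Proof.* The density of $(X\bmod2\pi,W)$ is $E[f(x-\epsilon,w)]\le C_0$. Hence $E[g(X)^2(\Lambda y_2)(W)^2]\le C_0\Sigma^2$ and $E[(\Lambda y_1)(W)^2]\le C_0\Sigma^2$. By (F1), both $\|g\|_\infty\|\Lambda y_2\|_\infty$ and $\|\Lambda y_1\|_\infty$ are at most $C\Sigma n^{1/3}$. Since $E[|Y|^j|W]\le2\,j!\,C_0^j$, for $j\ge2$ we get

$$
E|Y(\Lambda y_1)(W)-g(X)(\Lambda y_2)(W)|^j\le j!\,C^j\Sigma^2(\Sigma n^{1/3})^{j-2}.
$$

The same bound, with a larger $C$, holds after centering. Expanding the exponential and using independence gives (7). Markov's inequality with $\theta=\pm\sqrt{x|I|}/\Sigma$ gives (8). ∎

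### A.2. Proof of Theorem 1

For later use, we note that the proof needs only the following properties of $J_0$ and $J_1$:

$$
\eta(J_0)\le CJ_0^{-s_0},\qquad\eta(J_1)\zeta(J_1)\le C,\qquad\min(J_0,J_1)\to\infty. \tag{9}
$$

They imply $\max(J_0,J_1)\le n^{1/3-c}$, because $s>1$ in the mildly ill-posed case. All subsamples have size at least $cn/\log n$, so (8) applies with any $x\le C(L+\log n)$.

Write $w=J_0^{-s_0}+J_1^{-s_1}$. Since $\eta(J/2)\le2^{-1/2}\eta(J)$,

$$
\sum_{J\le J'}\eta(J)\le4\eta(J'),\qquad\eta(L)\zeta(L)\le C\lambda^{-1/2},\qquad\eta(L)+J_n^{-s_1}\le Cw. \tag{10}
$$

Only the last constant depends on $\lambda$.

**Step 1: coverage.** Condition on $\hat g$, which is independent of $I_*$. Apply (8) with $x=2\log n$ at the grid points of (F1). W.p.a.1,

$$
\begin{aligned}
\|\Delta_J(\hat q_{I_*}-\hat B_{I_*}\hat g)-\Delta_J(q-T\hat m)\|_\infty&\le C\eta(J)(1+\|\hat g\|_2)&&\text{for all }J\le J_n,\\
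\|\Delta_J(\hat q_{I_*}-q)\|_\infty&\le C\eta(J)&&\text{for all }J\le J_0 .
\end{aligned} \tag{11}
$$

By Assumption 2(ii),

$$
C_0^{-1}\|m-\hat m\|_\infty\le\sum_{J\le J_n}\|\Delta_J(q-T\hat m)\|_\infty+\sum_{J_n<J\le J_0}\|\Delta_Jq\|_\infty+\sum_{J>J_n}\|\Delta_JT\hat m\|_\infty+\sum_{J>J_0}\|\Delta_Jq\|_\infty .
$$

By (9)–(11), the first two sums differ from those in (5) by at most $C\{\eta(L)\|\hat g\|_2+J_0^{-s_0}\}$. By Assumption 2(i), the third sum is at most $C_0J_n^{-\bar s}\|\hat m\|_{(\bar s)}/(2^{\bar s}-1)$, and the fourth is at most $CJ_0^{-s_0}$. This proves (a) for large $C_*$.

In the remaining steps, $P\in\mathcal P(s_1)$.

**Step 2: approximation.** Define

$$
h^*=T^{-1}S_{J_n}q,\qquad\nu=P_{\kappa J_n}h^*,\qquad\omega=h^*-\nu .
$$

Apply Assumption 2(iii) at $J_n$, and at $J/(4\kappa)$ when $J>4\kappa J_n$. Since $\|S_{J_n}q\|_2\le C$,

$$
\|\omega\|_2\le CJ_n^{-\bar s-1/2},\qquad\|\Delta_J\omega\|_2\le C\max(J,J_n)^{-\bar s-1/2}. \tag{12}
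$$

By (F1), $\|\omega\|_\infty\le CJ_n^{-\bar s}$ and $\|h^*\|_{(\bar s)}<\infty$. We have $\Delta_J(I-S_{J_n})=0$ for $J<J_n$, and $\|q\|_{(s_1)}\le C$. Hence

$$
\sum_J\|\Delta_J(I-S_{J_n})q\|_\infty\le CJ_n^{-s_1}. \tag{13}
$$

Assumption 2(ii), applied to $m-h^*$, now yields $\|m-\nu\|_\infty\le CJ_n^{-s_1}$. In particular $\|\nu-S_{J_n}m\|_2\le CJ_n^{-s_1}$, and (2) gives

$$
\|K^{-1}\nu\|_2\le C\zeta(L)J_n^{-s_1}+C\sum_{J\le J_n}\zeta(J)J^{-s_1}\le C\{1+\zeta(L)J_n^{-s_1}\}.
$$

The last inequality holds because the summands eventually increase or decrease geometrically. This is the only use of $s_1\ne\alpha$. By (10),

$$
\eta(L)(1+\|K^{-1}\nu\|_2)\le Cw. \tag{14}
$$

**Step 3: the pilot inverse.** Let $M$ be the restriction of $P_LT$ to $\mathcal T_{\kappa J_n}$, and let $\hat M=HK^{-1}$. Since $L=\kappa^2J_n$, Assumption 2(iii) shows that the smallest singular value of $M$ is at least $1/(2C_0)$.

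Use (F2) and (8) with $y_1=0$, $\Sigma=\rho(L)\zeta(L)/C_1$ and $x=C(L+\log n)$. On an event $\Omega_0$ of probability at least $1-n^{-2}$,

$$
\|\hat M-M\|\le C\rho(L)\zeta(L)\sqrt{(L+\log n)/n}\le C\eta(L)\zeta(L)\le C\lambda^{-1/2}.
$$

For large $\lambda$, $\hat M$ is then injective and $G=KH^+$ equals $\hat M^+$. Thus, on $\Omega_0$,

$$
G\hat M=I,\qquad\|G\|\le C, \tag{15}
$$

with $C$ independent of $\lambda$. Nothing else about $G$ will be used. Put $Q=I-GM=G(\hat M-M)$. Increasing $\lambda$ ensures $\|Q\|\le1/4$.

**Step 4: the iterates in $L_2$.** Let $e_b=Kg_b-\nu$ and

$$
\xi_b=S_{J_n}(\hat q_{I_b}-q)-P_L(\hat B_{I_b}-TK)g_{b-1}.
$$

Since $S_{J_n}q=M\nu+P_LT\omega$, the recursion (4) becomes

$$
e_b=Qe_{b-1}+G(\xi_b+P_LT\omega). \tag{16}
$$

Condition on $I_0,\dots,I_{b-1}$. By (F2) and (8), with probability at least $1-n^{-2}$,

$$
\|\xi_b\|_2\le C\rho(L)(1+\|g_{b-1}\|_2)\sqrt{\frac{L+\log n}{|I_b|}}\le C\eta(L)(1+\|g_{b-1}\|_2). \tag{17}
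$$

Here we used $|I_b|\ge cn/\log L$ and $(L+\log n)\log L\le2L\log n$. The constants do not depend on $\lambda$.

Let $\Omega_b$ be the intersection of $\Omega_{b-1}$ with the event (17). Then $\Omega_N$ holds w.p.a.1. We have $\|g_{b-1}\|_2\le\|K^{-1}\nu\|_2+C\zeta(L)\|e_{b-1}\|_2$. So on $\Omega_b$, by (10), (12) and (14)–(17),

$$
\|e_b\|_2\le(1/4+C'\lambda^{-1/2})\|e_{b-1}\|_2+Cw,
$$

where $C'$ depends on neither $\lambda$ nor $s_1$. Fix $\lambda$ so that the factor in parentheses is at most $1/2$. Since $\|e_0\|_2\le C$, on $\Omega_b$ we obtain

$$
\|e_b\|_2+\eta(L)(1+\|g_b\|_2)\le C(w+2^{-b}). \tag{18}
$$

Note also that $2^{-N}\le L^{-\bar s-1}\le Cw/L$.

**Step 5: linear functionals of the error.** We claim that for each fixed $a\in L_2$,

$$
P\big(\Omega_N\cap\{|\langle a,e_N\rangle|>C\|a\|_2\,w/\sqrt L\}\big)\le2n^{-2}. \tag{19}
$$

We may assume $a\in\mathcal T_{\kappa J_n}$ and $\|a\|_2=1$. Let $a_b=(Q^{N-b}G)^*a\in\mathcal T_L$. It depends only on the subsample $I_0$, and $\|a_b\|_2\le C4^{b-N}$ on $\Omega_0$. By (16),

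$$
\langle a,e_N\rangle=\langle a,Q^Ne_0\rangle+\sum_{b=1}^N\langle a_b,T\omega\rangle+\sum_{b=1}^N\langle a_b,\xi_b\rangle .
$$

On $\Omega_0$, the first two terms are bounded by $C(4^{-N}+\|\omega\|_2)\le Cw/\sqrt L$. On $\Omega_N$, the last term equals $\Xi=\sum_b1_{\Omega_{b-1}}\langle a_b,\xi_b\rangle$.

Conditionally on $I_0,\dots,I_{b-1}$, the variable $\langle a_b,\xi_b\rangle$ has the form in Lemma 1, with $y_1=S_{J_n}a_b$, $y_2=a_b$ and $g=g_{b-1}$. We have $4^{b-N}(w+2^{-b})\le2^{b-N}(w+2^{-N})$. By (18), on $\Omega_{b-1}$ we may therefore take

$$
\Sigma=C2^{b-N}\Sigma_0,\qquad\text{where}\quad\Sigma_0=\frac{\rho(L)w}{\eta(L)}=\frac w{\sqrt L\,\delta_n}.
$$

Because $|I_b|\ge cn2^{b-N}$, the values $\theta=\pm\sqrt{n\log n}/\Sigma_0$ are admissible in (7) for every $b$. Successive conditioning gives

$$
Ee^{\theta\Xi}\le\exp\Big(C\log n\sum_{b\le N}2^{b-N}\Big)\le n^{2C}.
$$

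By Markov's inequality, $|\Xi|\le C\Sigma_0\delta_n=Cw/\sqrt L$ with probability at least $1-2n^{-2}$. This proves (19).

Apply (19) to the values of $e_N$ and of $\Delta_JTe_N$, $J\le J_n$, on the grids of (F1). There are $O(L)$ such functionals. Their norms are at most $C\sqrt L$ and $C\sqrt J$, respectively. Hence, w.p.a.1,

$$
\|e_N\|_\infty\le Cw,\qquad\sum_{J\le J_n}\|\Delta_JTe_N\|_\infty\le Cw\sum_{J\le J_n}\sqrt{J/L}\le Cw. \tag{20}
$$

Together with Step 2, this gives $\|\hat m-m\|_\infty\le Cw$.

**Step 6: the radius.** We bound each term of (5) by $Cw$, w.p.a.1. The fifth term is at most $w$, and (18) handles the fourth.

For the third term, $\Delta_J\hat m=0$ if $J\ge4L$. For smaller $J$,

$$
\|\Delta_J\hat m\|_\infty\le C_0J^{-s_1}+6\|\hat m-m\|_\infty .
$$

As $s_1\le\bar s$, it follows that $J_n^{-\bar s}\|\hat m\|_{(\bar s)}\le Cw$.

By Step 1, the two sums may be replaced by their population versions at a cost of $Cw$. The second is then at most $CJ_n^{-s_1}$. For the first, write

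$$
q-T\hat m=(I-S_{J_n})q+T\omega-Te_N .
$$

The first and last parts are covered by (13) and (20). The middle part contributes at most $C\sqrt{J_n}\|\omega\|_2\le Cw$, by (F1) and (12). This proves (b). ∎

### A.3. Proof of Theorem 2

We construct two families $P_0,P_1,\dots,P_p$. In each, $P_0$ cannot be distinguished from the mixture of the other laws. We first suppose that only $(Y,X\bmod2\pi,W)$ is observed, and remove this restriction in Step 5.

**Step 1: building blocks.** Choose $\vartheta\in(0,1]$ with $\vartheta\sum_{k\ne0}\rho(k)^{-1}\le1/2$, and let

$$
f_0(x,w)=1+\vartheta\sum_{k\ne0}\rho(k)^{-1}e^{\mathrm ik(w-x)}\in[1/2,3/2].
$$

Its operator $A_0$ satisfies $T_0h=\Lambda A_0h=\vartheta h+(1-\vartheta)\int h$. For a large cutoff $J$, put $p=J/2$ and

$$
u(x)=\cos(2Jx),\qquad v_j(x)=\frac1p\sum_{k=J+1}^{J+p}\cos\{k(x-2\pi j/p)\},\quad j=1,\dots,p.
$$

Direct calculation gives

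$$
\|v_j\|_\infty=1,\qquad\langle v_i,v_j\rangle=1\{i=j\}/J,\qquad\langle u,v_j\rangle=0,\qquad\|u\|_2^2=1/2 .
$$

Also $\Delta_{4J}u=u$, and both $\|u\|_{(t)}$ and $\|v_j\|_{(t)}$ are at most $(4J)^t$ for $t>0$. Define

$$
f_j(x,w)=f_0(x,w)-u(x)(A_0v_j)(w).
$$

Since $\|A_0v_j\|_\infty\le1/\rho(J)\le1/2$, this is a density bounded by 2, with uniform $W$-marginal. Its operator is $A_j=A_0(I-F_j)$, where $F_jh=\langle h,u\rangle v_j$.

We check Assumption 2. As $F_j^2=0$, the operator $T_j=T_0(I-F_j)$ has inverse $(I+F_j)T_0^{-1}$. The norm of $F_j$ is at most one on $L_2$, on $L_\infty$, and for $\|\cdot\|_{(t)}$. For the last claim, use $|\langle h,u\rangle|=|\langle\Delta_{4J}h,u\rangle|\le(4J)^{-t}\|h\|_{(t)}$. Hence $T_j^{\pm1}$ has norm at most $4/\vartheta$ in each of these spaces.

Moreover, $T_j^{\pm1}$ preserves every $\mathcal T_{J'}$ with $J'$ dyadic. Indeed, $F_j$ vanishes on $\mathcal T_{J'}$ if $J'\le J$, and $v_j\in\mathcal T_{J'}$ if $J'\ge2J$. So $f_0,\dots,f_p$ satisfy Assumption 2 whenever $C_0\ge4/\vartheta$, for any $s_0,\bar s,\kappa$.

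Given one of these densities, with operator $A$, and a function $m$ with $\|m\|_\infty\le1/2$, we complete the law as follows. Let $Y\in\{-1,1\}$ be independent of $X^*$ given $W$, with $E[Y|W]=(Am)(W)$. Let $\epsilon$ be independent of everything else. Then (1) and Assumption 1(ii) hold. Below, $c_0=4^{-\bar s-1}$.

**Step 2: perturbing the reduced form.** In the first family all laws use $f_0$, with

$$
m_0=0,\qquad m_j=c_0J^{-s_0}v_j .
$$

Then $P_0\in\mathcal P(s_1)$, $P_j\in\mathcal P(s_0)$ and $\|m_j-m_0\|_\infty=c_0J^{-s_0}$.

For one observation, write $\ell_j=dP_j/dP_0-1$, and let $\Gamma$ be the matrix $(E_0[\ell_i\ell_j])_{i,j\le p}$. Here $\ell_j=Y(A_0m_j)(W)$. Orthogonality of the $v_j$ gives

$$
\|\Gamma\|\le J^{-2s_0-1}\rho(J)^{-2}. \tag{21}
$$

**Step 3: perturbing the operator.** In the second family $P_j$ uses $f_j$, with

$$
m_0=c_0J^{-s_1}u,\qquad m_j=c_0J^{-s_1}(u+v_j/2).
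$$

All these laws belong to $\mathcal P(s_1)$, and $\|m_j-m_0\|_\infty=c_0J^{-s_1}/2$. Since $(I-F_j)m_j=m_0$, we have $A_jm_j=A_0m_0$. The conditional law of $Y$ is thus the same for all $j$, and

$$
\ell_j(x,w)=-\frac{E[u(x-\epsilon)]\,(A_0v_j)(w)}{E[f_0(x-\epsilon,w)]}.
$$

The denominator is at least $1/2$, and $\|E[u(\cdot-\epsilon)]\|_2^2=|\varphi(2J)|^2/2$. Therefore $E_0(\sum_ja_j\ell_j)^2\le|\varphi(2J)|^2\|A_0\sum_ja_jv_j\|_2^2$ for all real $a_j$, and

$$
\|\Gamma\|\le|\varphi(2J)|^2J^{-1}\rho(J)^{-2}. \tag{22}
$$

**Step 4: choice of $J$.** Take $J=2\lambda'J_0$ in the first family and $J=2\lambda'J_1$ in the second, with $\lambda'$ a large power of two. By (2) and the maximality of $J_0$ and $J_1$, the quantity $n\|\Gamma\|$ is at most

$$
\frac{\log n}{\lambda'}\left\{\frac{\rho(2J_0)}{\rho(J)}\right\}^2\qquad\text{and}\qquad\frac{C\log n}{\lambda'}\left\{\frac{\rho(2J_1)\zeta(2J_1)}{\rho(J)\zeta(2c_2J)}\right\}^2,
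$$

respectively. If the weights in the braces are polynomial, the ratio is at most one and $\log p\ge c\log n$, with $c$ independent of $\lambda'$. If one of them is exponential, the ratio is at most $n^{-c}$, by the orders of $J_0$ and $J_1$ in Sections 3.1 and 3.2. In every case a large $\lambda'$ ensures $n\|\Gamma\|\le\frac14\log p$.

Let $\bar P=p^{-1}\sum_{j\ge1}P_j^{\otimes n}$. Since $|\Gamma_{ij}|\le\|\Gamma\|$ and $\sum_{i,j}|\Gamma_{ij}|\le p^{3/2}\|\Gamma\|$,

$$
\chi^2(\bar P,P_0^{\otimes n})=\frac1{p^2}\sum_{i,j}\{(1+\Gamma_{ij})^n-1\}\le p^{-1/2}\,n\|\Gamma\|\,e^{n\|\Gamma\|}\to0 .
$$

Hence the total variation distance between $\bar P$ and $P_0^{\otimes n}$ tends to zero.

**Step 5: real-valued measurements.** Let $X^\circ\in[0,2\pi)$ be the regressor constructed above. Set $X^*=X^\circ+2\pi Z_0$, where $Z_0$ is independent of all other variables and uniform on $\{1,\dots,M_n\}$. This does not affect the assumptions.

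Observing $X$ amounts to observing $X\bmod2\pi$ and $Z_0+\lfloor(X^\circ+\epsilon)/2\pi\rfloor$. Replacing this integer by $Z_0$, which is uninformative, changes the law of one observation by at most $E\min\{1,(1+|\epsilon|)/M_n\}$ in total variation. Choose $M_n$ so that this is at most $n^{-2}$. The conclusion of Step 4 then holds for the full data.

**Step 6: conclusion.** In either family, let $\varepsilon$ be the common value of $\|m_j-m_0\|_\infty$. Consider the event $\{m_0\in\mathcal C_n,\ |\mathcal C_n|<\varepsilon\}$. It implies $m_j\notin\mathcal C_n$ for all $j\ge1$. Its probability is therefore at most $\beta+o(1)$ under $\bar P$, and hence also under $P_0$. Coverage under $P_0$ now gives

$$
P_0(|\mathcal C_n|\ge\varepsilon)\ge1-2\beta-o(1).
$$

For each $n$, one of the two families has $\varepsilon\ge cw_n(s_0,s_1)$. This proves the first claim.

For the second claim, repeat the construction with $s_0$ replaced by $s_1$. The event $\{\|\check m-m_0\|_\infty<\varepsilon/2\}$ implies $\|\check m-m_j\|_\infty>\varepsilon/2$ for all $j\ge1$. Its probabilities under $P_0$ and $\bar P$ differ by $o(1)$. So under one of the laws the error is at least $\varepsilon/2$ with probability at least $1/2-o(1)$. ∎

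### A.4. Proof of Theorem 3

Let $\tau$ be the smallest singular value of $P_{\kappa J_*}A=\Lambda^{-1}P_{\kappa J_*}T$ on $\mathcal T_{J_*}$. Assumption 2(iii) gives $\tau\ge1/\{2C_0\rho(\kappa J_*)\}$. By counting dimensions, there is a unit vector $h\in\mathcal T_{J_*}$ with $P_{J_*/2}Th=0$. Therefore $\tau\le\|Ah\|_2\le C_0/\rho(J_*/2)$, and so $\tau\asymp J_*^{-s}$.

By (F2) and (8), w.p.a.1,

$$
|\hat\tau-\tau|\le C\zeta(J_*)\sqrt{J_*}\,\delta_n=o(J_*^{-s_+}).
$$

It follows that $|\hat s-s|\le C/\log J_*$. Condition on the reserved subsample, and suppose this inequality holds.

The cutoffs used in the construction satisfy $\log\max(J_0,J_1)\le C\log J_*$. Hence $(1+k^2)^{(\hat s-s)/2}\asymp1$ for $|k|\le2\max(J_0,J_1)$. Let $\Psi$ be the operator with this multiplier. There are three consequences.

First, (9) holds for the true $s$, and $J_0^{-s_0}+J_1^{-s_1}\asymp w_n(s_0,s_1)$. For ordinary smooth errors this is because both cutoffs have their correct orders. For supersmooth errors, $J_1\asymp(\log n)^{1/\sigma}$ and $J_0^{-s_0}\asymp(\log n)^{-\bar s/\sigma}$.

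Second, the recursion (4) is unchanged except that $G$ becomes $(\Psi\hat M)^+\Psi$. This operator satisfies (15).

Third, by (F3) applied to $\Psi$ and $\Psi^{-1}$, each term of the radius is within constant factors of the same term computed with the true $\Lambda$.

The proof of Theorem 1 therefore applies. Its constants are uniform in $s\in[s_-,s_+]$, since it uses $\rho$ only through monotonicity, (9), and the bound $\max(J_0,J_1)\le n^{1/3-c}$. ∎

### A.5. Proof of Theorem 4

We first show that

$$
\tau_n:=\zeta(L)^2\delta_n\le n^{-c}. \tag{23}
$$

For supersmooth errors, take $\lambda^\sigma\ge4$. Then $\zeta(L)\le\zeta(J_1)^{1/4}\le\delta_n^{-1/4}$. For ordinary smooth errors and mild ill-posedness, $\zeta(L)^2\le C\delta_n^{-2\alpha/(s+\alpha+1/2)}$, and $2\alpha<s+\alpha+1/2$ by Assumption 3. In the remaining case $\zeta(L)$ is bounded by a power of $\log n$. This proves (23). Fix $p$ so that $\tau_n^{p+1}\le1/n$.

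Since $\varphi$ is real, continuous and nonvanishing, it is positive. Put

$$
\psi_k=\varphi(k)^2,\qquad z_k=\psi_k/\hat\psi_k^{(0)}-1,\qquad\hat z_k^{(i)}=\hat\psi_k^{(i)}/\hat\psi_k^{(0)}-1 .
$$

By Hoeffding's inequality, w.p.a.1, $|\hat\psi_k^{(i)}-\psi_k|\le C\delta_n$ for all $i$ and all $|k|\le L$. On this event $\hat\psi_k^{(0)}\asymp\psi_k$, and $|z_k|$ and $|\hat z_k^{(i)}|$ are at most $C\tau_n$.

Expand $\varphi(k)=(\hat\psi_k^{(0)})^{1/2}(1+z_k)^{1/2}$ to order $p$ in $z_k$. The remainders contribute at most $C\sqrt L\|\hat g\|_2/n$ to $\|\tilde m-\hat m\|_\infty$. For the other terms, use

$$
\prod_{i=1}^j\hat z_k^{(i)}-z_k^j=\sum_{i=1}^j\Big(\prod_{l=1}^{i-1}\hat z_k^{(l)}\Big)z_k^{j-i}\,\frac{\hat\psi_k^{(i)}-\psi_k}{\hat\psi_k^{(0)}} .
$$

Thus, apart from the remainders, $(\tilde m-\hat m)(x)$ is a sum of a bounded number of real terms $\sum_{|k|\le L}a_k(\hat\psi_k^{(i)}-\psi_k)$. In each term the coefficients $a_k$ are independent of part $i$. On the event above, $|a_k|\le C\zeta(L)|\hat g_k|$.

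The density of $D\bmod2\pi$ is bounded by $\sum_k\psi_k\le C$. So, given the $a_k$, the variable $\sum_ka_k\cos kD$ has variance at most $C\sum_k|a_k|^2$ and is bounded by $C(L\sum_k|a_k|^2)^{1/2}$. Bernstein's inequality on the grid of (F1) gives, w.p.a.1,

$$
\|\tilde m-\hat m\|_\infty\le C\zeta(L)\delta_n\|\hat g\|_2 .
$$

Since $\tilde m-\hat m\in\mathcal T_L$, the same bound holds for $J_n^{-\bar s}\|\tilde m-\hat m\|_{(\bar s)}$. The constants in Theorem 1 depend on the error law only through (2), so coverage follows after increasing $C_*$.

For the width it suffices to show $\zeta(L)\delta_n\|\hat g\|_2\le Cw$ w.p.a.1. For ordinary smooth errors, $\zeta(L)\delta_n\le C\eta(L)$, and (18) applies. For supersmooth errors, $\|\hat g\|_2\le C\zeta(L)\|\hat m\|_2\le C\zeta(L)$. Then (23) applies, because $w$ decays only logarithmically.

For the lower bound, write the data as $(Y,X^{(1)},W,D)$. The law of $D$ is the same under all hypotheses in Section A.3. Step 2 there is unchanged. In Step 3 the expectations over $\epsilon_1$ become conditional on $D$, which replaces $|\varphi(2J)|^2$ in (22) by $E|E[e^{2\mathrm iJ\epsilon_1}|D]|^2$. Under (6), Steps 4–6 go through as before.

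For normal errors, $\epsilon_1$ given $D$ is normal with half the original variance, so (6) holds. For standard Laplace errors, its conditional density is $e^{|D|-|x|-|x-D|}/(1+|D|)$. The second derivative of this density is a measure of total variation at most 8. Hence $|E[e^{\mathrm ik\epsilon_1}|D]|\le8/k^2$, which gives (6) with $\alpha=2$. Other scales follow by rescaling. ∎

## Appendix B. Examples of first stages

Let $\mu:\mathbb R\to\mathbb R$ be infinitely differentiable, with $\mu'>0$ and $\mu(w+2\pi)=\mu(w)+2\pi$. Let $V$ be independent of $W$. We verify Assumption 2 and the bound on $f$, for any $0<s_0\le\bar s$ and large enough $C_0$ and $\kappa$.

**Mildly ill-posed case.** Let $X^*=\mu(W)+V$, with $f_W$ smooth, positive and periodic. Suppose

$$
|f_V^{\rm ft}(t)|\ge c(1+|t|)^{-s},\qquad|(f_V^{\rm ft})^{(j)}(t)|\le C(1+|t|)^{-s-j}\quad(j=0,1,2).
$$

This covers gamma laws with shape $s$ and, for $s=2$, Laplace laws. The density $f$ is bounded because $s>1$.

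We have $T=\Lambda\,\mathcal UF$, where $F$ has multiplier $f_V^{\rm ft}(k)$ and $\mathcal Uh=f_W\cdot(h\circ\mu)$. Multiplication by smooth functions and composition with smooth diffeomorphisms are bounded on Sobolev and Hölder–Zygmund spaces of positive order (Triebel, 1992, Chapter 4). This applies to both $\mathcal U$ and $\mathcal U^{-1}$. Together with (F3), it shows that $T^{\pm1}$ is bounded on $L_2$ and for $\|\cdot\|_{(t)}$, $t>-s$. This gives Assumption 2(i).

Taking $t=\pm1$ gives

$$
\|\Delta_{J'}T^{-1}\Delta_Jy\|_\infty\le C\min(J/J',J'/J)\,\|\Delta_Jy\|_\infty .
$$

Summing over $J'$ and $J$, with $y=Th$, gives Assumption 2(ii).

Finally, let $\kappa\ge2\max(\sup\mu',\sup1/\mu')$. For $|k|\le J$ and $|l|>\kappa J$, we have $|k\mu'-l|\ge|l|/2$. Repeated integration by parts then gives, for every $j$,

$$
\left|\int f_W(w)e^{\mathrm ik\mu(w)-\mathrm ilw}\,dw\right|\le C_j|l|^{-j}.
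$$

The matrix entries of $\mathcal U^{-1}$ obey the same bound. Since $\Lambda^{\pm1}$ and $F^{\pm1}$ are diagonal with polynomial growth, Assumption 2(iii) follows.

**Severely ill-posed case.** Let $X^*=\mu(W+V)$, with $W$ uniform and $f_V^{\rm ft}(t)=\exp(-d_0|t|^\gamma)$, $\gamma\le2$. This includes normal $V$. Then $f$ is bounded and $Th=h\circ\mu$. Assumption 2(ii) holds because $\|Th\|_\infty=\|h\|_\infty$. Parts (i) and (iii) follow as above.

## References

Adusumilli, K. and T. Otsu (2018) Nonparametric instrumental regression with errors in variables, *Econometric Theory*, 34, 1256–1280.

Anderson, T. W. and H. Rubin (1949) Estimation of the parameters of a single equation in a complete system of stochastic equations, *Annals of Mathematical Statistics*, 20, 46–63.

Babii, A. (2020) Honest confidence sets in nonparametric IV regression and other ill-posed models, *Econometric Theory*, 36, 658–706.

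Bull, A. D. (2012) Honest adaptive confidence bands and self-similar functions, *Electronic Journal of Statistics*, 6, 1490–1516.

Chen, X. and T. Christensen (2018) Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression, *Quantitative Economics*, 9, 39–84.

Chen, X., Christensen, T. and S. Kankanala (2021) Adaptive estimation and uniform confidence bands for nonparametric structural functions and elasticities, arXiv:2107.11869.

Delaigle, A., Hall, P. and A. Meister (2008) On deconvolution with repeated measurements, *Annals of Statistics*, 36, 665–685.

Dümbgen, L. (2003) Optimal confidence bands for shape-restricted curves, *Bernoulli*, 9, 423–449.

Efromovich, S. and V. Koltchinskii (2001) On inverse problems with unknown operators, *IEEE Transactions on Information Theory*, 47, 2876–2894.

Genovese, C. and L. Wasserman (2008) Adaptive confidence bands, *Annals of Statistics*, 36, 875–905.

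Giné, E. and R. Nickl (2010) Confidence bands in density estimation, *Annals of Statistics*, 38, 1122–1170.

Gross, D. (2011) Recovering low-rank matrices from few coefficients in any basis, *IEEE Transactions on Information Theory*, 57, 1548–1566.

Hoffmann, M. and R. Nickl (2011) On adaptive inference and confidence bands, *Annals of Statistics*, 39, 2383–2409.

Hoffmann, M. and M. Reiss (2008) Nonlinear estimation for linear inverse problems with error in the operator, *Annals of Statistics*, 36, 310–336.

Horowitz, J. L. and S. Lee (2012) Uniform confidence bands for functions estimated nonparametrically with instrumental variables, *Journal of Econometrics*, 168, 175–188.

Kato, K. and Y. Sasaki (2019) Uniform confidence bands for nonparametric errors-in-variables regression, *Journal of Econometrics*, 213, 516–555.

Koltchinskii, V. and M. Li (2023) Functional estimation in high-dimensional and infinite-dimensional models, arXiv preprint.

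Low, M. G. (1997) On nonparametric confidence intervals, *Annals of Statistics*, 25, 2547–2554.

Miao, W., Geng, Z. and E. J. Tchetgen Tchetgen (2018) Identifying causal effects with proxy variables of an unmeasured confounder, *Biometrika*, 105, 987–993.

Robins, J. and A. van der Vaart (2006) Adaptive nonparametric confidence sets, *Annals of Statistics*, 34, 229–253.

Triebel, H. (1992) *Theory of Function Spaces II*, Birkhäuser.

Zhu, Y., Gultchin, L., Gretton, A., Kusner, M. and R. Silva (2022) Causal inference with treatment measurement error: A nonparametric instrumental variable approach, arXiv:2206.09186.
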